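# A short proof of the facet characterization for interval up-set inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Min-up/min-down Unit Commitment Problem* (MUCP) asks for a cheapest way to meet a demand with production units subject to minimum up and down times. Bendotti, Fouilhoux and Rottner introduced the *interval up-set inequalities* for this problem. Assuming full dimension, they characterized the valid ones that define facets when the horizon is restricted to the underlying interval. We give a short, self-contained proof of this theorem. It rests on a *handover*, in which a distinguished unit is up exactly when another unit is down. No auxiliary valid inequality is needed, and two of the four facet conditions turn out to be redundant. The inequality is assumed to involve at least two units and two periods. We show that the theorem, which leaves these two assumptions implicit, is false if either is dropped.

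**Keywords** Unit Commitment Problem · Min-up/min-down · Polytope · Facet · Interval up-set inequality

## 1 Introduction

A set $\mathcal N$ of $n$ production units has to supply a demand $D_t$ in each period $t$ of a horizon $\mathcal T=\{1,\dots,T\}$. Unit $j$ produces nothing when it is down and offers a capacity $P^j_{max}\ge 0$ when it is up. Unless the horizon ends first, a start-up keeps it up for at least $L^j\ge1$ periods, and a shut-down keeps it down for at least $\ell^j\ge1$ periods. No initial conditions are imposed. The Min-up/min-down Unit Commitment Problem (MUCP) asks for a cheapest plan obeying these rules.

Let $x^j_t\in\{0,1\}$ indicate that unit $j$ is up at time $t$. For $t\ge2$, let $u^j_t=\max(0,x^j_t-x^j_{t-1})$ indicate that it starts up. The vector $s^j=(x^j,u^j)\in\mathbb R^{2T-1}$ is a *schedule* of $j$ if it respects the minimum up and down times. A *solution* consists of one schedule per unit, subject to
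$$\sum_{j\in\mathcal N}P^j_{max}\,x^j_t\ \ge\ D_t\qquad\forall t\in\mathcal T.$$
The convex hull of the solutions is denoted by $P^n_{x,u}$. The same polytope for the instance whose horizon is an interval $\mathcal I\subseteq\mathcal T$ is denoted by $P^n_{x,u}(\mathcal I)$.

Most polyhedral work on unit commitment concerns one unit. Lee et al (2004) describe the convex hull of the schedules in the $x$ variables, and Rajan and Takriti (2005) do so in the $(x,u)$ variables. Tian et al (2026) and Elgersma et al (2026) study one-unit polytopes with ramp constraints. For $n$ units and one period, the demand gives a knapsack polytope, for which Balas (1975) determines the facet defining extended cover inequalities. Bendotti et al (2018) combine the two structures in the *interval up-set inequalities*. Their main result, Theorem 10, tells which valid inequalities of this family define facets of $P^n_{x,u}(\mathcal I)$. We know of no other proof of it. Throughout, their results are numbered as in the preprint version.

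In this article, we give a simpler proof of that theorem. We keep its assumptions of full dimension and validity, and make explicit that at least two units and two periods must be involved. The original argument draws on their Lemmas 2 to 5 and Theorems 9.1 to 9.4. Its necessity part requires two further families of valid inequalities, and its sufficiency part determines coefficients period by period. Two lemmas of a few lines each are enough here. The key one says that a distinguished unit can stand in for *any* unit of one fixed solution, at *any* time. This makes two of the four facet conditions redundant, and the other two are necessary for one common reason. It also gives an explicit family of points of the face that treats units inside and outside the inequality together.

Several ingredients come from Bendotti et al (2018). They use monotone schedules to compute the dimension, following Rajan and Takriti (2005). The necessity of condition (C4) below, the treatment of the distinguished unit, and the exchange of a unit for a more powerful one are theirs. So is the special case $j\in A$, $t<t_1$ of our Lemma 2. Our contribution is that lemma in full, the handover solutions, and the resulting shortening of both implications.

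In Section 2, a basis of the schedule space is given. In Section 3, the inequalities are defined, and for completeness the validity proof of Bendotti et al (2018) is condensed. The facet characterization, which does not depend on that proof, is established in Section 4.

## 2 Polyhedral preliminaries

For $M\subseteq\mathcal N$, let $w(M)=\sum_{j\in M}P^j_{max}$. We say that $M$ *covers the demand* if $w(M)\ge D_t$ in every period of the horizon. Like Bendotti et al (2018), we assume throughout that any $n-1$ units cover the demand.

A schedule is *monotone* if its status changes at most once. Every unit may follow every monotone schedule, whatever its minimum up and down times. The always-down and always-up schedules are denoted by $\mathbf 0$ and $\mathbf 1$.

**Lemma 1.** *The $2T-1$ nonzero monotone schedules form a basis of $\mathbb R^{2T-1}$.*

*Proof* The schedules that are up exactly on $[1,t]$, for $t\in\mathcal T$, span the subspace $u=0$. For $t\ge 2$, the schedule that is up exactly on $[t,T]$ has $u_t$ as its only nonzero $u$ coordinate. □

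Any one unit may follow any monotone schedule while the others stay up, so $P^n_{x,u}$ is full-dimensional. Hence a nonempty face defined by a valid inequality $z\ge\alpha$, with $z\neq0$, is a facet if and only if every linear form that is constant on it is a multiple of $z$.

## 3 Ranks and valid inequalities

The *rank* $\alpha_t(M)$ of $M\subseteq\mathcal N$ is the minimum of $\sum_{j\in M}x^j_t$ over all solutions. For an interval $\mathcal I$, let $\alpha_{\mathcal I}(M)=\max_{t\in\mathcal I}\alpha_t(M)$.

Fix $C\subseteq\mathcal N$, a unit $i\in C$ and an interval $\mathcal I=[t_0,t_1]$ with $t_1-t_0\le L^i$. Put $E=C\setminus\{i\}$ and $\alpha=\alpha_{\mathcal I}(C)$. Consider the linear forms
$$r(s^j)=x^j_{t_0}+\sum_{t=t_0+1}^{t_1}u^j_t,\qquad q(s^i)=x^i_{t_1}-\sum_{t=t_0+1}^{t_1}u^i_t .$$
The *interval up-set inequality* is
$$z:=q(s^i)+\sum_{j\in E}r(s^j)\ \ge\ \alpha. \tag{1}$$
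Both forms have a direct meaning.

- The value $r(s^j)$ is the number of *runs* of $j$, that is, of maximal subintervals of $\mathcal I$ on which $j$ is up.
- The value $q(s^i)$ is $1$ if $i$ is up throughout $\mathcal I$, and $0$ otherwise. Indeed, a start-up in $[t_0+1,t_1]$ keeps $i$ up through $t_1$, which gives $q=1-1$. Without such a start-up, $q=x^i_{t_1}$, and $i$ is up at $t_1$ only if it is up throughout $\mathcal I$.

The *static $i$-rank* $\overline\alpha^i_t(C)$ is the least number of units of $E$ that, together with $\mathcal N\setminus C$, have capacity at least $D_t$.

Finally, let $y_0=t_0$ and $W_0=\{t_0\}$. As long as $y_h<t_1$, let $y_{h+1}$ be a period of largest demand in the window $W_{h+1}=[y_h+1,y_h+\ell^i]\cap\mathcal I$. Put $Y=\{y_0,y_1,\dots\}$. The windows cover $\mathcal I$, so $Y$ contains a period of largest demand in $\mathcal I$.

**Theorem 1 (Validity; Bendotti et al (2018), Theorems 7 and 8).**

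(i) *Inequality (1) fails to be valid for $P^n_{x,u}$ if and only if, for some $y\in Y$ with $\overline\alpha^i_y(C)<\alpha$, some solution has $x^i_y=0$ and $\sum_{j\in E}r(s^j)<\alpha$.*

(ii) *If the horizon is $\mathcal I$ and $\alpha_{\mathcal I}(E)<\alpha$, then (1) is valid if and only if $\overline\alpha^i_y(C)\ge\alpha$ for all $y\in Y$.*

*Proof* Consider a solution. If $i$ is up throughout $\mathcal I$, then $z\ge\sum_{j\in C}x^j_t$ for all $t\in\mathcal I$, so $z\ge\alpha$. Otherwise $i$ is down at some $y\in Y$, because $t_0,t_1\in Y$ and fewer than $\ell^i$ periods lie between consecutive elements of $Y$. Whenever $x^i_y=0$, we have $z=\sum_{j\in E}r(s^j)\ge\overline\alpha^i_y(C)$. This proves (i) and the "if" part of (ii).

For the "only if" part, suppose $\overline\alpha^i_{y_h}(C)<\alpha$. Keep up $\mathcal N\setminus C$ and the $\alpha-1$ most powerful units of $E$, keep the rest of $E$ down, and let $i$ be down exactly on $W_h$. This window has $\ell^i$ periods or contains an end of $\mathcal I$, so the schedule of $i$ is allowed. The demand is met on $W_h$ by the choice of $y_h$, and elsewhere because $\alpha_{\mathcal I}(E)<\alpha$. This solution has $z=\alpha-1$. □

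## 4 Facial study of interval up-set inequalities

From now on the horizon is $\mathcal I$, and solutions and ranks refer to this restricted instance. In Sections 4.1 and 4.2, we assume that (1) is valid, that $t_0<t_1$ and that $|C|\ge2$. Let $F$ be the face of $P^n_{x,u}(\mathcal I)$ defined by (1), and call a solution *tight* if it lies in $F$.

The four facet conditions are the following.

- **(C1)** $\overline\alpha^i_y(C)\le\alpha$ for all $y\in Y$.
- **(C2)** $\alpha_{\mathcal I}(E)<\alpha$.
- **(C3)** For each $j\in E$, the $\alpha-1$ most powerful units of $E\setminus\{j\}$, together with $i$ and $\mathcal N\setminus C$, have capacity at least $D_{t_1}$.
- **(C4)** For each unit $j\ne i$:
  - **(a)** for each $t\in[t_0+1,t_1]$, some tight solution starts $j$ up at $t$;
  - **(b)** for each $t\in[t_0+1,t_1]$, some tight solution shuts $j$ down at $t$;
  - **(c)** for each $t\in\mathcal I$, some tight solution keeps $j$ down on $[t,t+\ell^j]\cap\mathcal I$.

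These are conditions (13), (15), (16) and (19) of Bendotti et al (2018), read as their proof of Theorem 10 uses them: the $i$-rank is static, $Y$ contains $t_0$, and (C4c) includes $t=t_0$.

### 4.1 Necessary facet conditions

Since $\mathcal N\setminus\{i\}$ covers the demand, $\alpha\le|E|$. Let $A$ consist of the $\alpha$ most powerful units of $E$, with ties broken arbitrarily, and put
$$S=A\cup(\mathcal N\setminus C).$$
A solution *uses* a unit if that unit is up at some time. Each used unit of $E$ contributes at least $1$ to $z$, so
$$\text{a tight solution uses at most }\alpha\text{ units of }E. \tag{2}$$

**Lemma 2 (Handover).** *If (C4a) and (C4b) hold, then $(S\setminus\{j\})\cup\{i\}$ covers the demand for every $j\in S$.*

*Proof* Let $t\in\mathcal I$. Apply (C4a) at $t+1$ if $t<t_1$, and (C4b) at $t$ otherwise. This gives a tight solution that uses $j$ but has $j$ down at $t$. By (2), the units other than $i$ that it uses have total capacity at most $w(S)$. One of them is $j$, which is down at $t$. Hence $D_t\le w(S)-P^j_{max}+P^i_{max}$. □

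**Theorem 2.** *Let (1) be valid, with $t_0<t_1$ and $|C|\ge2$. If $F$ is a facet of $P^n_{x,u}(\mathcal I)$, then (C1)–(C4) hold.*

*Proof* The form $z$ involves at least two units, so no nontrivial equation in the variables of a single unit holds on the facet $F$. Each failure of (C1) or (C4) would give such an equation:

| Failing condition | Equation holding on $F$ |
|---|---|
| (C1) at $y$ | $x^i_y=1$ |
| (C4a) at $j,t$ | $u^j_t=0$ |
| (C4b) at $j,t$ | $u^j_t=x^j_t-x^j_{t-1}$ |
| (C4c) at $j,t$ | $x^j_t+\sum_{t'=t+1}^{\min(t+\ell^j,\,t_1)}u^j_{t'}=1$ |

The first row follows from (2). In the last row, the left-hand side counts the runs of $j$ that meet $[t,t+\ell^j]$, and the minimum down time allows at most one. Thus (C1) and (C4) hold.

By (C4a), some tight solution uses a unit of $E$, so $\alpha\ge1$. Given $j\in E$, choose $a\in A$, with $a=j$ if $j\in A$. By Lemma 2, the $\alpha-1$ units of $A\setminus\{a\}\subseteq E\setminus\{j\}$ cover the demand together with $i$ and $\mathcal N\setminus C$. This gives (C3). Keeping just these units up throughout gives (C2). □

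### 4.2 Facet characterization in $P^n_{x,u}(\mathcal I)$

**Theorem 3 (Bendotti et al (2018), Theorem 10).** *Let (1) be valid for $P^n_{x,u}(\mathcal I)$, with $t_0<t_1$ and $|C|\ge2$. Then $F$ is a facet of $P^n_{x,u}(\mathcal I)$ if and only if (C1)–(C4) hold.*

*Proof* Necessity is Theorem 2, so assume the conditions. Since $Y$ contains a period of largest demand, (C1) shows that $S$ covers the demand. Let $b$ be the tight solution in which the units of $S$ are always up and all others are always down.

Let $f=\sum_{j\in\mathcal N}f_j(s^j)$ be a linear form that is constant on $F$. After subtracting a multiple of $z$, we may assume $f_i(\mathbf 1)=0$. We show that $f=0$.

*Unit $i$.* In $b$, give $i$ any monotone schedule $\sigma\ne\mathbf 1$. The solution stays tight, so $f_i(\sigma)=0$. By Lemma 1, $f_i=0$.

*Units $j\in S$.* In $b$, give $j$ a monotone schedule $\sigma$, and let $i$ be up exactly when $j$ is down. The schedule of $i$ is monotone too, so this handover is a solution by Lemma 2. If $\sigma\ne\mathbf 0$, no term of (1) changes, and therefore $f_j(\sigma)=f_j(\mathbf 1)$. Since $r(\sigma)=1$, Lemma 1 gives $f_j=\lambda r$ with $\lambda=f_j(\mathbf 1)$.

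- If $j\in A$, the handover with $\sigma=\mathbf 0$ is also tight, because $i$ gains the $1$ that $j$ loses. So $\lambda=0$.
- If $j\notin C$, take the tight solution given by (C4c) at $t_0$, and change the status of $j$ at $t_0$ to up. The unit is then still down for the next $\ell^j$ periods or until the end. We obtain a tight solution in which $j$ has one more run. So $\lambda=0$.

*Units $j\in E\setminus A$.* Take any tight solution that uses $j$, with schedule $s^j$. By (2), it leaves some $a\in A$ unused. As $P^a_{max}\ge P^j_{max}$, keeping $j$ always down and $a$ always up gives a solution, with $z=\alpha+1-r(s^j)$. Validity forces $r(s^j)=1$. The new solution is therefore tight, and $f_j(s^j)=f_a(\mathbf 1)=0$.

Since $j$ has at most one run in a tight solution, (C4b) at $t_0+1$ gives a tight solution with $j$ up only at $t_0$. Likewise, (C4a) at $t_1$ gives one with $j$ up only at $t_1$. Prolonging these runs keeps the solutions tight and produces every nonzero monotone schedule. Thus $f_j$ vanishes on all these schedules, and $f_j=0$ by Lemma 1. □

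Note that sufficiency used neither (C2) nor (C3), and used (C4c) only for $j\notin C$ and $t=t_0$.

### 4.3 Degenerate cases

The assumptions $t_0<t_1$ and $|C|\ge2$ are not written out in the original statement. Neither can be removed.

If $t_0=t_1$, then (C4a) and (C4b) are void, and both implications can fail. Take $C=\mathcal N$ and $i=1$.

- With capacities $(2,2,1)$ and demand $2$, we have $\alpha=1$, and (C1)–(C4) hold. Only the unit sets $\{1\}$ and $\{2\}$ are tight, so $F$ is not a facet.
- With capacities $(1,3,2,2)$ and demand $4$, we have $\alpha=2$. The tight sets $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$ have linearly independent incidence vectors, so $F$ is a facet. Yet (C3) fails for $j=2$, as $1+2<4$.

One-period inequalities are instead governed by the knapsack results of Balas (1975).

If $C=\{i\}$, then $\alpha=0$ and (C2) never holds, so sufficiency is vacuous. Necessity fails when the demand is zero. The tight solutions are then all those with $s^i\ne\mathbf 1$, and $F$ is a facet by Lemma 1.

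## 5 Conclusion

The facet characterization of interval up-set inequalities in the restricted polytope follows from a basis of monotone schedules and a handover lemma. Under the assumptions of Theorem 3, conditions (C1) and (C4) alone characterize the facets. Equivalently, $F$ is a facet exactly when it satisfies no nontrivial equation in the variables of a single unit. The extension to a horizon longer than $\mathcal I$, raised by Bendotti et al (2018), is not addressed here.
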